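\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\+}[1]{\mathbf{#1}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\bi}{\leftrightarrow}

\title{Limits of Local Pruning in the Identification of Causal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variables that are attached to the rest of a causal graph through a single vertex can be pruned without affecting identifiability. We determine how far this rule extends to a set of variables that has no observed causes outside itself and is attached through $k$ vertices. We give a complete criterion for two such sets to be interchangeable in every graph and for every causal effect. Each set can be replaced by one with $O(k^2\,5^{k/2})$ vertices, and some sets cannot be reduced below $\Omega(k^{-1/4}\,5^{k/2})$ vertices by any method. When the $k$ vertices are treatments, the base $5$ becomes $2$. Deciding whether a variable can be pruned regardless of the surrounding graph is coNP-complete. Our criterion decides it in time $5^k$ times a polynomial, and this base is optimal under the strong exponential time hypothesis.
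\end{abstract}

\section{Introduction}

A causal effect is identifiable when the causal graph and the observational distribution together determine it \citep{pearl09}. For semi-Markovian graphs this can be decided by complete algorithms \citep{tian02,huang06,shpitser06}. A graph may contain large parts that have little bearing on the answer, and it is natural to shrink them first.

\citet{tikka18} introduced pruning for this purpose. Two of their rules concern a set of variables that touches the rest of the graph in few places. Their Theorem~12 removes a set that is attached through a single vertex. Their Theorem~9 removes a set that is attached only through treatments, provided that hiding the set creates no new edge.

Later work has added further reductions. \citet{tikka23} merge suitable sets into one vertex, \citet{tabell26} extend pruning and clustering to several data sources, and \citet{nykanen26} study clusterings that preserve the identifiability of all effects outside the cluster. \citet{guo23} reduce graphs without hidden variables while preserving statistical efficiency. These results tell when a particular operation is harmless. We know of no earlier bound that limits all operations at once.

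The single-vertex rule is local: it can be applied without looking at the rest of the graph. We ask for the best local rule when the set is attached through $k$ vertices. We consider sets that have no observed parents outside themselves, such as a block of baseline covariates, and we call them modules. Every set removed by Theorem~12 of \citet{tikka18} is of this kind. So is a set removed by their Theorem~9, if it contains no descendant of a treatment.

We call two modules equivalent if exchanging them never changes the identifiability of an effect among the other variables. Let $m(k)$ be the least number such that every module attached through $k$ vertices is equivalent to one with at most $m(k)$ variables. The single-vertex rule gives $m(1)=0$. Our main result is that there are constants $c,c'>0$ such that for all large $k$
\begin{equation}\label{eq:main}
 c\,k^{-1/4}\,5^{k/2}\;\le\;m(k)\;\le\;c'\,k^{2}\,5^{k/2}.
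\end{equation}
Thus the size of a module can always be bounded in terms of $k$ alone, but no combination of pruning, clustering or other rewriting can make the bound grow more slowly than $(\sqrt5)^k$, up to a polynomial factor. Both inequalities rest on a complete criterion for equivalence. The criterion also characterizes the variables that can be pruned locally, and we show that the exponential base of its running time is conditionally optimal.

Figure~\ref{fig:intro} shows why we allow more than the removal of vertices. In graph (a) the effect of $X$ on $Y$ is identifiable. Hiding any $Z_i$ creates the edge $W\to X$, and hiding $W$ creates the edges $X\bi Z_1\bi Y$. In both cases identifiability is lost, so none of the $n+1$ covariates can be pruned. Nevertheless they form a module that is equivalent to the one in graph (b), whatever is later attached to $X$ and $Y$. We will see that there are exactly six kinds of module for $k=2$.

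\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,semithick]
\node (W) at (0,0) {$W$};
\node (Z1) at (1.5,0.6) {$Z_1$};
\node at (1.5,0.1) {$\vdots$};
\node (Zn) at (1.5,-0.6) {$Z_n$};
\node (X) at (3,0) {$X$};
\node (Y) at (4.5,0) {$Y$};
\draw[->] (W)--(Z1); \draw[->] (W)--(Zn);
\draw[->] (Z1)--(X); \draw[->] (Zn)--(X); \draw[->] (X)--(Y);
\draw[<->,dashed] (W) to[bend left=75] (X);
\draw[<->,dashed] (W) to[bend right=60] (Y);
\node at (2.25,-1.9) {(a)};
\begin{scope}[xshift=7cm]
\node (W2) at (0,0) {$W$};
\node (Z2) at (1.5,0) {$Z_1$};
\node (X2) at (3,0) {$X$};
\node (Y2) at (4.5,0) {$Y$};
\draw[->] (W2)--(Z2); \draw[->] (Z2)--(X2); \draw[->] (X2)--(Y2);
\draw[<->,dashed] (W2) to[bend left=50] (X2);
\draw[<->,dashed] (W2) to[bend right=40] (Y2);
\node at (2.25,-1.9) {(b)};
\end{scope}
\end{tikzpicture}
\caption{Two equivalent modules attached through $X$ and $Y$.}
\label{fig:intro}
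\end{figure}

The question is a causal counterpart of mimicking networks for cuts \citep{hagerup98,krauthgamer13} and of protrusion replacement in kernelization \citep{bodlaender16}. We borrow three general devices. Counting graphs to obtain a lower bound, and splitting the inputs into two groups to obtain an upper bound, are classical in circuit synthesis \citep{shannon49}. The encoding of Boolean variables in blocks follows \citet{lokshtanov18}.

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:hedge} describes how a hedge can cross the boundary of a module. The criterion is proved in Section~\ref{sec:crit}. Section~\ref{sec:alg} gives the algorithm behind the upper bound, and Section~\ref{sec:lower} gives the examples behind the lower bounds. Section~\ref{sec:disc} discusses what remains open.

\section{Definitions}\label{sec:def}

Capital letters denote vertices and bold letters denote sets. A semi-Markovian graph (SMG) has directed edges, which form no directed cycle, and bidirected edges, which stand for unobserved common causes. The vertex set of $G$ is $V(G)$, and $\An(\+A)_G$ consists of $\+A$ and its ancestors. Two vertices joined by a bidirected edge are \emph{siblings}. Unless we say ``directed'', a \emph{path} consists of bidirected edges. The words \emph{connected} and \emph{component} refer to such paths inside the set in question.

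For disjoint sets $\+X$ and $\+Y$, the effect $P_{\+x}(\+y)$ is \emph{identifiable} in $G$ if any two causal models with graph $G$ and the same positive observed distribution agree on it. \emph{Pruning} a set of vertices means passing to the latent projection onto the other vertices \citep{verma93}. An effect is identifiable without measuring the set exactly when it is identifiable in this projection \citep[Lemma~14]{tikka18}.

\begin{definition}[module]
A \emph{module} is an SMG $F$ whose vertices are divided into a \emph{boundary} $\+K$ and an \emph{interior} $\+Z$, such that no boundary vertex has a child in $F$. Its \emph{size} is $|\+Z|$, and we write $k=|\+K|$. A \emph{host} is an SMG $H$ that contains $\+K$ and no vertex of $\+Z$. The union of the two graphs is denoted by $H\oplus F$.
\end{definition}

No directed edge leads from the host into the interior, so $H\oplus F$ is again an SMG.

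\begin{definition}[equivalence]
Two modules $F$ and $F'$ with the same boundary are \emph{equivalent} if, for every host $H$ and all disjoint $\+X,\+Y\subseteq V(H)$, the effect $P_{\+x}(\+y)$ is identifiable in $H\oplus F$ exactly when it is identifiable in $H\oplus F'$. A set of interior vertices is \emph{locally prunable} if the module obtained by pruning it is equivalent to $F$.
\end{definition}

Pruning interior vertices commutes with attaching a host. Hence a locally prunable set need not be measured for any identifiable effect in any host.

\section{Hedges at the Boundary}\label{sec:hedge}

Given $\+X$ and $\+Y$, let $\+D$ consist of $\+Y$ and all vertices that have a directed path to $\+Y$ avoiding $\+X$. We use the following form of the hedge criterion.

\begin{definition}[hedge]
A \emph{hedge} is a pair $(\+R,\+T)$ of nonempty connected sets such that $\+R\subseteq\+T\cap\+D$, the set $\+T$ meets $\+X$, and every vertex of $\+T\setminus\+R$ has a child in $\+T$. The hedge is \emph{full} if $\+R$ is a component of $\+D$.
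\end{definition}

\begin{lemma}\label{lem:hedge}
The effect $P_{\+x}(\+y)$ is not identifiable if and only if there is a hedge, and if and only if there is a full hedge.
\end{lemma}
\begin{proof}
A C-forest is a connected subgraph in which each vertex has at most one child. \citet{shpitser06} proved that the effect is not identifiable exactly when there are two nested C-forests with the same childless vertices, these vertices lie in $\+D$, and only the larger forest meets $\+X$; see also \citet{shpitser23}. The vertex sets of such forests form a hedge in our sense. Conversely, a hedge yields such forests if we keep one outgoing edge inside $\+T$ for each vertex of $\+T\setminus\+R$ and none for the vertices of $\+R$. Adding to both $\+R$ and $\+T$ the component of $\+D$ that contains $\+R$ makes a hedge full.
\end{proof}

A boundary vertex may belong to $\+D$ or not, and it may lie in $\+R$, in $\+T\setminus\+R$ or outside $\+T$. Since $\+R\subseteq\+D$, five of these six combinations are possible. This is the origin of the base in \eqref{eq:main}.

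\begin{definition}[state]
A \emph{state} on $\+K$ is a triple $s=(\+A,\+I,\+J)$ of subsets of $\+K$ with $\+I\subseteq\+A\cap\+J$. The $5^k$ states are ordered by inclusion in each coordinate. We put $s^\circ=s$ if $\+I\ne\emptyset$, and $s^\circ=(\emptyset,\emptyset,\+J)$ otherwise. For a module $F$, let $\varphi_F(\+A)$ be the partition of $\+A$ given by the components of $\An(\+A)_F$. The state is \emph{closed} if $\+I$ is a union of blocks of $\varphi_F(\+A)$.
\end{definition}

\begin{definition}[fragment]
A \emph{fragment} of $F$ in the state $s=(\+A,\+I,\+J)$ is a pair of sets $\+R\subseteq\+T\subseteq V(F)$ such that
\begin{enumerate}
\item $\+R\cap\+K=\+I$, $\;\+T\cap\+K=\+J$ and $\+R\subseteq\An(\+A)_F$;
\item every component of $\+R$ meets $\+I$, and every component of $\+T$ meets $\+J$;
\item every interior vertex of $\+T\setminus\+R$ has a child in $\+T$.
\end{enumerate}
Only edges of $F$ are used here. We say that $s$ \emph{joins} two boundary vertices in $F$ if they lie in one component of $\+T$ for some fragment in the state $s$.
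\end{definition}

\begin{lemma}\label{lem:frag}
Let $F$ be a module and let $s=(\+A,\+I,\+J)$ be a state.
\begin{enumerate}
\item[(a)] There is a largest fragment $(\+R_s,\+T_s)$, and it can be computed in polynomial time. If $s$ is closed, then $\+R_s$ is the union of the components of $\An(\+A)_F$ that meet $\+I$.
\item[(b)] If $s$ joins two vertices and $s\le s'$, then $s'$ joins them.
\item[(c)] The states $s$ and $s^\circ$ have the same fragments.
\item[(d)] If $s$ joins two vertices, they lie in one block of $\varphi_F(\+A\cup\+J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The pair $(\+I,\+J)$ is a fragment, and the union of two fragments is a fragment. Consider the vertices that can be reached from $\+I$ by a path in $\An(\+A)_F$ avoiding $\+A\setminus\+I$. They include the first set of every fragment, and they can be added to both sets of any fragment. Hence they form $\+R_s$, which gives the claim for closed states. To find $\+T_s$, start from $\+J\cup\+Z$. Repeatedly delete an interior vertex outside $\+R_s$ that has no child in the current set or whose component misses $\+J$. No vertex of $\+T_s$ is ever deleted, and the final set forms a fragment with $\+R_s$.

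(b) If $s'=(\+A',\+I',\+J')$, a fragment $(\+R,\+T)$ in the state $s$ gives the fragment $(\+R\cup\+I',\+T\cup\+J')$ in the state $s'$.

(c) If $\+I=\emptyset$, then $\+R=\emptyset$ and the definition does not involve $\+A$.

(d) Following children inside $\+T$ leads from any vertex to $\+R$ or to $\+J$. Therefore $\+T\subseteq\An(\+A\cup\+J)_F$.
\end{proof}

\begin{lemma}\label{lem:restrict}
Let $\+X,\+Y\subseteq V(H)$, form $\+D$ in $H\oplus F$, and put $\+A=\+D\cap\+K$. Then $\+D\cap V(H)$ does not depend on $F$, and $\+D\cap V(F)=\An(\+A)_F$. If $(\+R,\+T)$ is a full hedge, then $\+R$ contains a vertex of $H$, and the restriction of the hedge to $V(F)$ is a fragment in the closed state $(\+A,\+R\cap\+K,\+T\cap\+K)$.
\end{lemma}
\begin{proof}
A directed path that starts in $H$ stays in $H$, and one that starts in the interior reaches $H$ at a boundary vertex. This proves the claims about $\+D$. Starting from a vertex of $\+T\cap\+X$ and following children inside $\+T$, we reach $\+R$ without leaving $H$. Thus both connected sets $\+R$ and $\+T$ meet $V(H)$. Each of their interior vertices therefore has a path to the boundary inside the same set, using edges of $F$. This gives condition 2 for a fragment, and the other two conditions are inherited from the hedge. The state is closed because $\+R$ is a component of $\+D$.
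\end{proof}

\section{Equivalence of Modules}\label{sec:crit}

The vertices of $\+I$ are connected in any hedge, whatever the module does. We therefore disregard connections among them.

\begin{definition}[signature]
For a state $s=(\+A,\+I,\+J)$, let $\psi_F(s)$ be the finest partition of $\+J$ in which $\+I$ lies in one block and every pair joined by $s$ lies in one block. The \emph{signature} of $F$ consists of $\varphi_F(\+A)$ for all $\+A\subseteq\+K$ and of $\psi_F(s)$ for all closed states $s$.
\end{definition}

\begin{theorem}\label{thm:crit}
Two modules with the same boundary are equivalent if and only if they have the same signature. Inequivalent modules are distinguished by an effect with one treatment and one outcome, in a host with four vertices outside the boundary.
\end{theorem}
\begin{proof}
Suppose that $F$ and $F'$ have the same signature, and let $(\+R,\+T)$ be a full hedge in $H\oplus F$. Let $s=(\+A,\+I,\+J)$ be its state from Lemma~\ref{lem:restrict}, which is closed for both modules. Let $(\+R',\+T')$ be the largest fragment of $F'$ in this state, and put
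\[
 \+R^*=(\+R\cap V(H))\cup\+R',\qquad \+T^*=(\+T\cap V(H))\cup\+T'.
\]
A path in $\+R$ between vertices of $H$ consists of edges of $H$ and of segments in $F$ whose ends lie in $\+I$. The ends of such a segment lie in one block of $\varphi_F(\+A)=\varphi_{F'}(\+A)$. By Lemma~\ref{lem:frag}(a) they are connected in $\+R'$. Every component of $\+R'$ meets $\+I$, so $\+R^*$ is connected.

Similarly, the ends of a segment of $\+T$ in $F$ lie in one block of $\psi_F(s)=\psi_{F'}(s)$. They are then connected in $\+T'\cup\+R^*$, so $\+T^*$ is connected. The vertices of $H$ in $\+T\setminus\+R$ have their children in $H$, and these children are retained. The remaining conditions follow from Lemma~\ref{lem:restrict} and the definition of a fragment. Thus $(\+R^*,\+T^*)$ is a hedge in $H\oplus F'$. By symmetry and Lemma~\ref{lem:hedge}, the modules are equivalent.

For the converse we build hosts on $\+K\cup\{X,Y,S,S'\}$ and consider $P_x(y)$. In both hosts $Y$ has no siblings, $S$ is the only child of $X$, and $Y$ is the only child of $S$. Every hedge $(\+R,\+T)$ then has $X\in\+T$, $Y\notin\+T$ and $S\in\+R$.

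Suppose first that $B$ and $B'$ lie in one block of $\varphi_F(\+A)$ but not of $\varphi_{F'}(\+A)$. Take the edges
\[
 X\to S\to Y,\qquad S'\to Y,\qquad S\bi B,\qquad X\bi S'\bi B',\qquad C\to Y\ \ (C\in\+A).
\]
A hedge must contain $S'$, which is the only sibling of $X$. As $S'$ has no child in $\+T$, it lies in $\+R$. Hence $S$ and $S'$ lie in one component of $\+D$. Conversely, such a component $\+R$ gives the hedge $(\+R,\+R\cup\{X\})$. So there is a hedge with $F$ and none with $F'$.

Suppose next that $\varphi_F=\varphi_{F'}$, and that for a closed state $s=(\+A,\+I,\+J)$ two vertices lie in one block of $\psi_F(s)$ but in two blocks of $\psi_{F'}(s)$. One of these two blocks misses $\+I$. Call it $\+J_1$, and put $\+J_2=\+J\setminus\+J_1$, so that $\+I\subseteq\+J_2$. Then $s$ joins a vertex of $\+J_1$ to a vertex of $\+J_2$ in $F$, but joins no such pair in $F'$. Take the edges $S'\to X\to S\to Y$ and $S'\bi S$, together with
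\begin{gather*}
 C\to Y\ \ (C\in\+A),\qquad C\to X\ \ (C\in\+J\setminus\+I),\\
 C\bi S\ \ (C\in\+I),\qquad C\bi X\ \ (C\in\+J_1),\qquad C\bi S'\ \ (C\in\+J_2\setminus\+I).
\end{gather*}
Here $\+D\cap V(H)=\+A\cup\{S,Y\}$. The largest fragment of $F$ gives the hedge $(\+R_s\cup\{S\},\,\+T_s\cup\{S,S',X\})$.

Assume that $H\oplus F'$ has a full hedge $(\+R,\+T)$. Since $S\in\+R$ and $s$ is closed, $\+R\cap\+K=\+I$. Any other boundary vertex of $\+T$ must have the child $X$, so $\+T\cap\+K\subseteq\+J$. A path from $X$ to $S$ in $\+T$ first enters $\+J_1$, and the only sibling of $\+J_1$ in the host is $X$. The path therefore contains a segment in $F'$ from $\+J_1$ to $\+J_2$. By Lemmas~\ref{lem:restrict} and~\ref{lem:frag}(b), the state $s$ joins the ends of this segment in $F'$, a contradiction.
\end{proof}

When $k=1$ all partitions are trivial, so the whole interior is locally prunable. This recovers the single-vertex rule, as far as identifiability is concerned. The next case can also be listed in full.

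\begin{corollary}\label{cor:two}
Every module with boundary $\{B,B'\}$ is equivalent to exactly one of the following six modules:
\begin{enumerate}
\item the module without interior vertices or edges;
\item the single edge $B\bi B'$;
\item[3--5.] $B\bi Z_1\bi B'$ and $Z_1\to Z_2$, where the children of $Z_2$ are $B$, or $B'$, or both;
\item[6.] $B\bi Z_1\bi Z_2\bi B'$ with $Z_1\to Z_3\to B$ and $Z_2\to Z_4\to B'$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\varphi_F(\+K)$ has two blocks, no state joins $B$ and $B'$ by Lemma~\ref{lem:frag}(d), and we are in case 1. Otherwise only the closed states with $\+J=\+K$ and $\+I\ne\+K$ matter. By Lemma~\ref{lem:frag}(c) they reduce to $(\emptyset,\emptyset,\+K)$, $(\{B\},\{B\},\+K)$ and $(\{B'\},\{B'\},\+K)$. If the first of these joins $B$ and $B'$, then all do, and we are in case 2. If it does not, there are four possibilities for the other two states.

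In modules 3--6, an interior vertex that has siblings has no child with siblings. It therefore belongs to $\+T_s$ only if it belongs to $\+R_s$. It follows that in modules 3--5 the state $(\{C\},\{C\},\+K)$ joins $B$ and $B'$ exactly when $C$ is a child of $Z_2$. In module 6 neither state joins them.
\end{proof}

The same argument shows that the modules of Figure~\ref{fig:intro} have a common signature for all $n\ge1$.

\section{Replacement Algorithm}\label{sec:alg}

To realize a given signature with a small module, we need interior vertices that can read the state. We add to the boundary the \emph{markers} $O_C$ and $M_{E,C}$, for all $C,E\in\+K$, with the edges
\[
 M_{E,C}\to O_C\to C,\qquad M_{E,C}\bi E.
\]
Markers may receive further parents, but no further children or siblings. An interior vertex \emph{performs the test}
\begin{itemize}
\item ``$C\in\+J$'' if its only child is $C$;
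\item ``$C\in\+I$'' if its only child is $M_{C,C}$;
\item ``$C\in\+A$'' if its children are the markers $M_{E,C}$ with $E\in\+K$.
\end{itemize}

\begin{lemma}\label{lem:test}
In a module with markers, let $s=(\+A,\+I,\+J)$. No $O_C$ lies in $\+T_s$, and $M_{E,C}\in\+T_s$ if and only if $E\in\+I$ and $C\in\+A$. Consequently, a vertex that performs a test has a child in $\+T_s$ if and only if its test is true in $s^\circ$.
\end{lemma}
\begin{proof}
The vertex $O_C$ has no siblings, so it is in no fragment. Thus $M_{E,C}$ can lie in $\+T_s$ only by lying in $\+R_s$. This happens exactly when it is an ancestor of $\+A$ and its only sibling $E$ is in $\+I$.
\end{proof}

A state $u$ on a subset of $\+K$ is described by a list of tests. We go through the vertices in a fixed order. For a vertex $C$ in the set $\+I$ of $u$ we write ``$C\in\+I$''. For any other vertex we write those of ``$C\in\+A$'' and ``$C\in\+J$'' that hold in $u$, in this order. All tests of $u$ are true in a state $s$ exactly when $u$ lies below the restriction of $s$. The empty list describes the zero state. Deleting the last test of a nonzero state $u$ gives the list of another state $u^-$.

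Algorithm~\ref{alg:replace} divides $\+K$ into sets $\+K_1$ and $\+K_2$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, and writes states as pairs $(u,v)$. It reads each half of the state with a tree and stores the signature in the edges of line 5. Reading can fail when the tree enters $\+R_s$, because its vertices then need no children. The guards of line 3 ensure that this happens only when the answer is already known to be positive.

\begin{algorithm}[t]
\caption{Replacement of a module $F$ by a module $F^*$.}\label{alg:replace}
\begin{enumerate}
\item Start with $\+K$ and the markers. Carry out lines 2--5, with new vertices, for each pair $\{B,B'\}\subseteq\+K$.
\item Add $N_0,N_1,N_2$ with $N_1\bi N_0\bi N_2$, $\;N_1\to B$, $\;N_2\to B$ and $N_0\to O_B$.
\item For each $\+L\subseteq\+K$ such that $B$ and $B'$ lie in one block of $\varphi_F(\+L)$, add two paths, called \emph{guards}. One goes from $B$ to $N_1$ and the other from $B'$ to $N_2$. Each has one new inner vertex for every $C\in\+L$, whose children are $C$ and all $M_{E,C}$ with $E\in\+K$.
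\item Put $P_0=Q_0=N_1$. For each nonzero state $u$ on $\+K_1$, add a vertex $P_u$ that performs the last test of $u$, and the edge $P_u\bi P_{u^-}$. Add vertices $Q_v$ for the nonzero states $v$ on $\+K_2$ in the same way.
\item For each state $u$ on $\+K_1$, add a vertex $W_u$ with $P_u\bi W_u\bi N_2$. Add the edge $W_u\to Q_v$ whenever $(u,v)$ joins $B$ and $B'$ in $F$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:replace} returns a module that is equivalent to $F$ and has size $O(k^2\,5^{k/2})$. It runs in time $5^k\,|V(F)|^{O(1)}$.
\end{theorem}
\begin{proof}
The output has no directed cycle, and its boundary vertices have no children. There are $k+k^2$ markers. Each pair receives at most $k2^{k-1}$ guard vertices and $2\cdot5^{\lfloor k/2\rfloor}+5^{\lceil k/2\rceil}+1$ other vertices. Since $k2^k=O(5^{k/2})$, the size is as claimed. The running time follows from Lemma~\ref{lem:frag}(a).

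We compare the signatures. Call the vertices of lines 2, 4 and 5 the \emph{core} of their pair. Every path from the core to the boundary runs through an entire guard. Markers have at most one sibling. Hence a path between distinct boundary vertices $B$ and $B'$ with all inner vertices in the interior consists of a guard, a path from $N_1$ to $N_2$ in the core of $\{B,B'\}$, and a second guard.

The inner vertices of a guard for $\+L$ all lie in $\An(\+A)_{F^*}$ exactly when $\+L\subseteq\+A$. In that case $B$ and $B'$ lie in one block of $\varphi_F(\+A)$. Conversely, if they lie in one block, then the two guards for $\+L=\+A$ and the vertices $N_1,N_0,N_2$ connect them in $\An(\+A)_{F^*}$. Thus $\varphi_{F^*}=\varphi_F$.

It remains to show that a closed state $s=(\+A,\+I,\+J)$ joins the same pairs in both modules. Below, $(\+R_s,\+T_s)$ is the largest fragment of $F^*$.

Suppose that $s$ joins $B$ and $B'$ in $F$. Write $s^\circ=(\+A^\circ,\+I,\+J)=(u,v)$ and $\+L=\+A^\circ\cup\+J$. By Lemma~\ref{lem:frag}(c,d), the edge $W_u\to Q_v$ and the two guards for $\+L$ exist. Consider these guards, the vertices $N_1,N_2,W_u$, and the tree paths from $N_1$ to $P_u$ and to $Q_v$. They form a connected set that contains $B$ and $B'$. Each of its interior vertices has a child in the set or in $\+T_s$. For the tree and guard vertices this follows from Lemma~\ref{lem:test}, because $\+A^\circ\ne\emptyset$ implies $\+I\ne\emptyset$. Adding the set to $\+T_s$ gives a fragment, so $s$ joins $B$ and $B'$ in $F^*$.

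Conversely, suppose that $\+T_s$ contains a path from $B$ to $B'$. Being joined in $F$ is transitive by Lemma~\ref{lem:frag}(a), so we may assume that all inner vertices of the path are interior. There are two cases.

First, let some vertex of the core of $\{B,B'\}$ lie in $\+R_s$. It has a path to $\+I$ in $\+R_s$, so an entire guard lies in $\+R_s\subseteq\An(\+A)_{F^*}$. Then $B$ and $B'$ lie in one block of $\varphi_F(\+A)$, and one of them lies in $\+I$. Since $s$ is closed, Lemma~\ref{lem:frag}(a) shows that $s$ joins them in $F$.

Second, let no vertex of this core lie in $\+R_s$. Then each core vertex in $\+T_s$ has a child in $\+T_s$, and in particular $N_0\notin\+T_s$. The path must go from $N_1$ along the tree to some $P_u$, and on through $W_u$ to $N_2$. By Lemma~\ref{lem:test}, all tests of $u$ are true in $s^\circ$. The vertex $W_u$ has a child $Q_v\in\+T_s$. Every path from $Q_v$ to the boundary begins with the tree path to $N_1$. This tree path therefore lies in $\+T_s$, and all tests of $v$ are true in $s^\circ$ as well. Hence $(u,v)\le s$. By line 5 the state $(u,v)$ joins $B$ and $B'$ in $F$, and by Lemma~\ref{lem:frag}(b) so does $s$.

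The signatures agree, and Theorem~\ref{thm:crit} completes the proof.
\end{proof}

\section{Examples of Irreducible Modules}\label{sec:lower}

We now show that a module can store an arbitrary monotone function of the state. Let $\+K=\{B,B'\}\cup\+K_0$. Let $f$ be a formula built with $\wedge$ and $\vee$ from tests on $\+K_0$ and the constants \emph{true} and \emph{false}.

We associate with $f$ a network of bidirected edges with designated entries and exits. A leaf of $f$ gives one vertex, which is both an entry and an exit. For a test, this vertex performs the test. For \emph{true}, its only child is $B$. For \emph{false}, its only child is a new vertex that has no siblings and has $B$ as its only child.

For a disjunction we take the disjoint union of the two networks, with all their entries and exits. For a conjunction we make every exit of the first network a sibling of every entry of the second, and we retain the entries of the first and the exits of the second. A path from an entry to an exit of a conjunction begins with such a path in the first network and ends with one in the second. By induction, a set of leaves contains a path from an entry to an exit exactly when making these leaves true, and all others false, satisfies $f$.

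The module $F_f$ consists of this network, the markers, and two more vertices $N_0$ and $N_1$. Every entry is a sibling of $B$, every exit is a sibling of $N_1$, and the remaining edges are
\[
 N_1\bi B',\qquad N_1\to B,\qquad B\bi N_0\bi B',\qquad N_0\to O_B.
\]

\begin{lemma}\label{lem:formula}
The modules $F_f$ and $F_g$ are equivalent if and only if $f$ and $g$ agree on every state on $\+K_0$.
\end{lemma}
\begin{proof}
The only siblings of the vertices in $\+K_0$ are markers, so $B$ and $B'$ are the only boundary vertices that a path can connect. If both lie in $\+A$, they are connected through $N_0$ in $\An(\+A)$. Hence $\varphi$ does not depend on the formula.

Let $s=(\+A,\+I,\+J)$ with $B,B'\in\+J$. If $B\in\+A$ and $\+I$ meets $\{B,B'\}$, then $N_0\in\+R_s$, and $s$ joins $B$ and $B'$ for every formula. We claim that in all other cases
\begin{equation}\label{eq:join}
 s\text{ joins $B$ and $B'$ in $F_f$}\quad\Longleftrightarrow\quad f\text{ is true in }s^\circ.
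\end{equation}
In these cases $\+R_s$ contains neither $N_0$, nor $N_1$, nor a vertex of the network. This is clear if $\+I$ misses $\{B,B'\}$. If $B\notin\+A$, then none of $B,N_0,N_1$ lies in $\An(\+A)$, and these vertices separate the network from $B'$.

It follows that $N_0\notin\+T_s$, so a path from $B$ to $B'$ in $\+T_s$ must cross the network and pass through $N_1$. The vertex $N_1$ has the child $B\in\+J$. By Lemma~\ref{lem:test} and the construction of the constants, a leaf has a child in $\+T_s$ exactly when it is true in $s^\circ$. Thus a path in $\+T_s$ uses only true leaves, and any crossing by true leaves can be added to $\+T_s$ together with $N_1$. This proves \eqref{eq:join}.

If $f$ and $g$ agree, the signatures are therefore equal. If they differ on a state on $\+K_0$, extend it by putting $B$ in $\+J$ only and $B'$ in $\+I$. The resulting state $s$ is closed and equals $s^\circ$. By \eqref{eq:join}, the vertex $B$ shares a block of $\psi(s)$ with $B'$ in exactly one of the modules. Theorem~\ref{thm:crit} gives both directions.
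\end{proof}

\begin{lemma}\label{lem:antichain}
On a set of $j\ge1$ vertices there are at least $5^j/(7\sqrt j)$ pairwise incomparable states.
\end{lemma}
\begin{proof}
Distinct states with the same weight $|\+A|+|\+I|+|\+J|$ are incomparable. In a uniformly random state, the vertices contribute independently one of $0,1,1,2,3$, so the weight has variance $1.04j$. By Chebyshev's inequality, at least three quarters of the states have a weight within $2\sqrt{1.04j}$ of the mean. This interval contains at most $5.08\sqrt j$ integers, and $5.08/0.75<7$.
\end{proof}

For a state $u$, let $[u]$ be the conjunction of its tests.

\begin{theorem}\label{thm:lower}
For $k\ge3$, the modules with a given boundary of $k$ vertices form at least $2^{5^k/(175\sqrt k)}$ equivalence classes, and
\[
 m(k)\;\ge\;\frac{5^{k/2}}{14\,k^{1/4}}-k .
\]
\end{theorem}
\begin{proof}
Take a family of $w\ge5^{k-2}/(7\sqrt{k-2})\ge5^k/(175\sqrt k)$ pairwise incomparable states on $\+K_0$. For each subfamily $\mathcal S$, let $f_{\mathcal S}=\bigvee_{u\in\mathcal S}[u]$. A state of the family satisfies $f_{\mathcal S}$ exactly when it belongs to $\mathcal S$. By Lemma~\ref{lem:formula}, the corresponding $2^w$ modules are pairwise inequivalent.

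Each class contains a module of size exactly $n=m(k)$, since isolated interior vertices can be added freely. Number its interior in a topological order and place the boundary last. Each pair of vertices then has at most four possible sets of edges, so there are at most $2^{(n+k)^2}$ such modules. Hence $(n+k)^2\ge w$, and $\sqrt{175}<14$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}. The count of classes also shows that any summary of a module from which identifiability can be decided in all hosts needs $\Omega(5^k/\sqrt k)$ bits in the worst case, whether or not the summary is a graph.

The same modules limit criteria for pruning itself. We use the following consequence of the strong exponential time hypothesis (SETH) of \citet{impagliazzo01}: there is no $\delta>0$ for which satisfiability of CNF formulas with $\nu$ variables can be decided in time $(2-\delta)^\nu$ times a polynomial in the length of the formula.

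\begin{theorem}\label{thm:hard}
Deciding whether a given interior vertex of a module $F$ is locally prunable is coNP-complete. It can be done in time $5^k\,|V(F)|^{O(1)}$. Under SETH it cannot be done in time $(5-\varepsilon)^k\,|V(F)|^{O(1)}$ for any $\varepsilon>0$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:crit} it suffices to compare the signatures of $F$ and its projection. Each entry is computable in polynomial time. This gives the algorithm, and a differing entry certifies a negative answer.

Fix $t\ge1$. Take a largest family of pairwise incomparable states on $t$ vertices, and let $\beta$ be the integer part of the binary logarithm of its size. Then $\beta\ge1$, and $\beta=t\log_25-O(\log t)$ by Lemma~\ref{lem:antichain}. Choose $2^\beta$ members of the family as \emph{codewords} for the assignments to $\beta$ Boolean variables.

Given a CNF formula with $\nu$ variables, divide the variables into $\lceil\nu/\beta\rceil$ groups of $\beta$, adding unused variables if necessary. Give each group its own block of $t$ vertices of $\+K_0$. Let $f$ be the disjunction of $[u]\wedge[u']$ over all pairs of distinct codewords on the same block. Let $g$ be the conjunction, over all clauses, of the disjunction of $[u]$ over all blocks and all codewords $u$ on them whose assignment satisfies the clause. For fixed $t$, both formulas have polynomial size.

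A satisfying assignment gives a state, composed of its codewords, in which $g$ is true and $f$ is false. Conversely, if $f$ is false in a state, then at most one codeword lies below it on each block. If $g$ is also true, these codewords satisfy every clause. Thus the CNF formula is unsatisfiable exactly when $f$ and $f\vee g$ agree on all states.

Let $F$ be the module of the formula $f\vee(\mathit{false}\wedge g)$, and let $Z$ be the child of the displayed leaf \emph{false}. The vertex $Z$ has one parent, the single child $B$, and no siblings. Pruning $Z$ therefore only turns this leaf into \emph{true}. By Lemma~\ref{lem:formula}, $Z$ is locally prunable exactly when the CNF formula is unsatisfiable. Taking $t=1$ proves coNP-hardness.

Finally, $k=2+t\lceil\nu/\beta\rceil$. For $0<\varepsilon<4$ and large $t$ we have $(5-\varepsilon)^{t/\beta}<2$. An algorithm with running time $(5-\varepsilon)^k|V(F)|^{O(1)}$ would then contradict SETH.
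\end{proof}

We return to the other rule of \citet{tikka18}, in which the boundary consists of treatments. Define $m_X(k)$ in the same way as $m(k)$, but require agreement only for effects with $\+K\subseteq\+X$.

\begin{theorem}\label{thm:treat}
Two modules agree on the identifiability of all effects with $\+K\subseteq\+X$ if and only if they have the same partition $\psi(\emptyset,\emptyset,\+J)$ for every $\+J\subseteq\+K$. Moreover, $m_X(k)$ is $\Omega(k^{-1/4}\,2^{k/2})$ and $O(k^2\,2^{k/2})$.
\end{theorem}
\begin{proof}
If $\+K\subseteq\+X$, then $\+D$ misses the module. Only the states $(\emptyset,\emptyset,\+J)$ occur in the first part of the proof of Theorem~\ref{thm:crit}, and $\varphi$ is not used. For the converse, use the second host of that proof with $\+A=\+I=\emptyset$ and the treatment set $\+K\cup\{X\}$. The set $\+D$ is unchanged. A hedge that meets $\+K$ must contain $X$, which is the only possible child of a boundary vertex, so the argument applies as before.

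For the upper bound, run Algorithm~\ref{alg:replace} with only these $2^k$ states in lines 4 and 5, and replace line 3 by the edges $B\bi N_1$ and $B'\bi N_2$. The output has size $O(k^22^{k/2})$. Since $\+R_s=\emptyset$, the first case in the proof of Theorem~\ref{thm:upper} cannot occur, and the rest of the comparison of joined pairs is unchanged.

For the lower bound, apply the count in Theorem~\ref{thm:lower} to the states $(\emptyset,\emptyset,\+J)$ on $\+K_0$ with $|\+J|=\lfloor(k-2)/2\rfloor$. There are $\Omega(2^k/\sqrt k)$ of them. By \eqref{eq:join}, different subfamilies give different partitions in one of the states $(\emptyset,\emptyset,\+J\cup\{B,B'\})$.
\end{proof}

\section{Discussion}\label{sec:disc}

The single-vertex pruning rule is the first case of a general statement. What a module contributes to identifiability is exactly its signature, and every signature has a representative whose size depends only on the boundary. For two boundary vertices, four interior vertices suffice. In general the required size grows by a factor of $\sqrt5$ per boundary vertex, or by $\sqrt2$ when the boundary consists of treatments. Short criteria such as those of \citet{tikka18} can therefore be completed for small boundaries, whereas a complete local criterion for all boundaries cannot be checked in polynomial time unless $\mathrm P=\mathrm{NP}$.

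Replacement preserves identifiability, but it does not preserve identifying formulas. The vertices created by Algorithm~\ref{alg:replace} are not measured variables. For example, an observed common cause of $B$ and $B'$ is equivalent to the empty module, although it may be needed for adjustment. The lower bounds hold even for this weak requirement, so they also apply to reductions that preserve formulas. When a module is equivalent to one of its own latent projections, formulas derived in the projection are valid in the original graph, and Theorem~\ref{thm:crit} detects all such cases.

Two questions remain open. The bounds in \eqref{eq:main} differ by a factor of order $k^{9/4}$. Also, we have assumed that no directed edge enters the interior from the boundary. The lower bounds persist without this assumption, but the inner set of a hedge can then lie entirely in the interior. We do not know the rate of growth for such sets of mediating variables.

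\end{document}
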